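# Data-Independent Realizability in Offline Reinforcement Learning Requires a Model-Sized Description

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) is known to be possible with arbitrary data support and realizability alone, but in model-free guarantees the functions to be realized depend on the data distribution. We ask whether a realizability assumption about the environment alone can replace them, and answer this for all such assumptions at once. Consider environments with $S$ states and three actions. Let the object to be realized be *any* function of the environment that can be written in $B$ bits, where $S\le B\le S^2$. We prove that the best attainable sample complexity is $\tilde\Theta(S^2/B)$ at constant accuracy and logarithmic horizon. The lower bound holds with a class of two candidates, trajectory data, a known data distribution and a covered optimal policy. Thus realizing $k$ value functions, visitation distributions or other functions of the environment saves at most a factor $\tilde O(k)$ over assuming nothing. A second lower bound, $\Omega((S^2/B)^{1/5})$, holds at constant horizon with every policy covered. Consequently, a sample size independent of $S$ is attainable if and only if $B=\Omega(S^2)$, the size of the transition table.

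## 1 Introduction

Guarantees for offline RL in large state spaces usually assume that the data cover a good policy and that a given function class is expressive enough. Miyaguchi (2024) removed the first assumption. The benchmark there is the *worst-case policy value*, which equals the value in the environment truncated to the data support. The resulting guarantee holds for any support and asks only for realizability.

However, the functions to be realized are the values and optimal policy of the truncated environment, together with weights relative to the data distribution. They change when the data collection changes. The same is true of the weights and multipliers used by Zhan et al. (2022), Chen and Jiang (2022), Ozdaglar et al. (2023) and Uehara et al. (2023). Knowledge about the data therefore enters through the function class. This matters because the reason to allow arbitrary support is that one does not know how the data were collected. We are led to the following question.

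*Is there a realizability assumption about the environment alone under which offline RL is sample-efficient for arbitrary data?*

Two extreme cases are understood. Realizing the transition model suffices (Uehara and Sun, 2022), and realizing value functions does not (Foster et al., 2022). Between them lie visitation distributions, return distributions, soft values, successor features, auxiliary tasks, and objects that nobody has proposed yet. A lower bound for one object leaves open that realizing one more function would help.

We treat all of these together by allowing an arbitrary object and counting only its length $B$ in bits. There are three results (Table 1).

i) With arbitrary support, every $B$-bit object requires $\Omega(S^2/B)$ samples (Theorem 5.1).

ii) With full support and every policy covered, every $B$-bit object still requires $\Omega((S^2/B)^{1/5})$ samples (Theorem 5.2). This also applies to objects that depend on the support, such as truncated values.

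iii) A sparse model of $B$ bits, used with pessimistic policy iteration, needs only $\tilde O(S^2/B)$ samples under arbitrary support (Theorem 6.1). Hence i) is tight up to logarithmic factors at every length.

**Table 1: Dependence of the sample complexity on the number of states $S$.** The number of actions is constant and $S\le B\le S^2$. Upper bounds omit polynomial factors in the horizon, the accuracy, the respective concentrability coefficients and the log-cardinality of the class. See Appendix A for details.

| Result | Realized object | Independent of the data | Samples |
|---|---|---|---|
| Zhan et al. (2022) | regularized value and weight | no | $O(1)$ |
| Miyaguchi (2024) | truncated values, weights, policy | no | $O(1)$ |
| Uehara and Sun (2022) | model | yes | $O(1)$ |
| Foster et al. (2022) | $q^\pi$ | yes | $\Omega(S^{1/3})$, all policies covered |
| Liu et al. (2026) | $q^*$, with completeness | yes | $\Omega(S^{1/2})$ |
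| **Theorem 5.1** | **any $B$-bit object** | yes | $\Omega(S^2/B)$ |
| **Theorem 5.2** | **any $B$-bit object** | may depend on the support | $\Omega((S^2/B)^{1/5})$, all policies covered |
| **Theorem 6.1** | **sparse model of $B$ bits** | yes | $\tilde O(S^2/B)$ |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines data-independent realizability and states the tradeoff. Sections 5 and 6 give the lower and upper bounds, and Section 7 discusses limitations. Complete proofs are in the appendices.

## 2 Related Work

Chen and Jiang (2019) conjectured that value realizability and concentrability do not suffice for offline RL. Foster et al. (2022) proved this with data that over-represent a hidden set of states, and Jia et al. (2024) extended the hardness of policy evaluation to trajectory data. Under partial coverage, Zhan et al. (2022) noted that an optimal action can lead to an uncovered state where the learner does not know how to act. Liu et al. (2026) proved a lower bound that holds even with Bellman completeness for the optimal backup. Our constructions use both over-representation and uncovered states. The new difficulty is that the realized object is chosen before the construction and may be designed to expose it.

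Sun et al. (2019) separated model-based from model-free online RL by restricting how the learner sees states. We place no restriction on the learner.

Another route to arbitrary support is Bellman completeness for a class of policies (Xie et al., 2021). This is a closure condition, and adding a wrong candidate to the class can destroy it. Realizability survives such additions, and our lower bounds add just one.

We borrow several ideas. The proof of Theorem 5.1 fixes a frequently occurring ambiguity and then uses the remaining freedom to make it harmful. This order of choices follows an argument of Yang and Zhang (2025) in communication complexity, which fixes one pair of inputs. We need exponentially many inputs at once and obtain them from the lemma of Natarajan (1989). Lemma 6.1 is a sampling argument of the kind used for cut sparsifiers and oblivious samplers (Benczúr and Karger, 1996; Zuckerman, 1997). The algorithm in Section 6 uses the pessimistic soft policy iteration of Xie et al. (2021), with test-function constraints as in Zanette and Wainwright (2022).

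## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$, $\oplus$ for addition modulo two, and $\|\cdot\|_2$ for the unweighted Euclidean norm.

**Environments.** An environment $\mathcal M=(\mathcal S,\mathcal A,R,T,p_0)$ has $S$ states, $A\ge2$ actions, rewards in $[0,1]$ with mean $r$, transition kernel $T$ and initial distribution $p_0$. The discount factor is $\gamma$, and $H:=(1-\gamma)^{-1}$. A policy $\pi:\mathcal S\to\Delta(\mathcal A)$ has value $J(\pi):=(1-\gamma)\mathbb E^\pi[\sum_{t\ge0}\gamma^tr_t]$ and normalized discounted state visitation $d^\pi$. Let $J^*:=\max_\pi J(\pi)$, and define

$$\mathcal Tv(s,a):=\sum_{s'}T(s'|s,a)v(s'),\qquad \mathcal Bv:=(1-\gamma)r+\gamma\mathcal Tv,\qquad \mathcal P^\pi q(s):=\sum_a\pi(a|s)q(s,a).$$

Action values are normalized to $[0,1]$, so that $q^\pi=\mathcal B\mathcal P^\pi q^\pi$ and $J(\pi)=\langle p_0,\mathcal P^\pi q^\pi\rangle$.

**Data.** The dataset $\mathcal D$ consists of $n\ge1$ independent transitions $(s,a,r,s')$ with $s\sim\mu$ and $a\sim\beta(\cdot|s)$. The learner knows $\mathcal S$, $\mathcal A$, $\gamma$ and $p_0$.

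**Worst-case value.** Following Miyaguchi (2024), the *truncated environment* agrees with $\mathcal M$ on $\operatorname{supp}(\mu\beta)$. Every other state-action pair pays zero and leads to an extra absorbing state with zero reward. Its value and visitation are denoted by $\tilde J(\pi)$ and $\tilde d^\pi$, and $\tilde J^*:=\max_\pi\tilde J(\pi)$. We have $\tilde J(\pi)\le J(\pi)$, with equality if $\pi$ stays on the support.

**Truncated concentrability.** Let

$$\tilde C(\pi):=\max_{(s,a)\in\operatorname{supp}(\mu\beta)}\frac{\tilde d^\pi(s)\pi(a|s)}{\mu(s)\beta(a|s)},\qquad \tilde C^*:=\min\{\tilde C(\pi):\tilde J(\pi)=\tilde J^*\}.$$

Both quantities are finite for every support.

## 4 Data-Independent Realizability

A realizability assumption names an object and asks that the learner's class contain it. We allow the object to be anything determined by the environment.

**Definition 4.1 (Target).** *Fix $\mathcal S$, $\mathcal A$ and $\gamma$. A $B$-bit target is a map $\Phi$ from environments to a set of at most $2^B$ elements. A subset $\mathcal F$ of that set realizes $\Phi$ in $\mathcal M$ if $\Phi(\mathcal M)\in\mathcal F$.*

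The map need not be continuous, computable or invariant under renaming of states. It may be tuned to the sample size and the desired accuracy, and the learner knows it. The length $B$ measures how much each candidate says about the environment. It is separate from $\ln|\mathcal F|$, which measures how many candidates there are.

For example, suppose an assumption asks for $k$ functions $\mathcal S\times\mathcal A\to[0,1]$, determined by $\mathcal M$, to be realized within error $\zeta$. Rounding the functions gives a target with

$$B=kSA\lceil\log_2(1+1/\zeta)\rceil. \tag{1}$$

Any class that realizes this target satisfies the assumption, so lower bounds for the target apply to it. Some limit on precision is necessary, since one exact real number can encode a whole model.

**Problem 4.1.** *Given $\mathcal D$ and a class $\mathcal F$ that realizes $\Phi$, output a policy $\hat\pi$ with $\mathbb E[\tilde J^*-J(\hat\pi)]\le\epsilon$.*

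Since $J\ge\tilde J$, this asks for no more than worst-case offline RL does. If some optimal policy stays on the support, it is the usual offline RL problem. Our hard instances are of this kind, so the lower bounds apply to both problems.

Let $n^*(B)$ be the least $n$ for which some $B$-bit target and some learner solve Problem 4.1 for all $(\mathcal M,\mu,\beta,\mathcal F)$ with $\tilde C^*\le C$ and $|\mathcal F|\le N$. The following is our main result.

**Theorem 4.1.** *Let $A=3$, $S\le B\le S^2$, $H\ge\log_2S$, $C\ge2$, $N\ge2$ and $\epsilon<2^{-13}$. Then*

$$2^{-33}\,\frac{S^2}{B}\ \le\ n^*(B)\ \le\ \operatorname{poly}(H,C,1/\epsilon)\left(\frac{S^2}{B}\ln\frac{2S^2}{B}+\ln N\right).$$

*The upper bound holds for every $H$ and every $\epsilon\in(0,1)$.*

*Proof (sketch).* Combine Theorem 5.1 with Corollary 6.1. See Appendix C for the choice of parameters. □

By Eq. (1), realizing $k$ functions to precision $1/\operatorname{poly}(S)$ leaves a sample complexity of $\tilde\Omega(S/k)$. With no assumption at all, order $S$ samples suffice (Corollary 6.1 with $m=0$). So in the worst case, a bounded number of data-independent functions helps by at most logarithmic factors, whichever functions they are.

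The second lower bound gives a sharp threshold at every fixed horizon.

**Corollary 4.1.** *Fix $A=3$, $\gamma\in[1/2,1)$, $C\ge36$, $N\ge2$ and $\epsilon<1/192$, and let $S\to\infty$ with $B=B(S)$. Then $n^*(B)=O(1)$ if and only if $B=\Omega(S^2)$. Moreover, $n^*(B)=S^{o(1)}$ if and only if $B\ge S^{2-o(1)}$.*

*Proof.* See Appendix C. □

For comparison, $O(S^2)$ bits describe every row of the transition table to any fixed accuracy in total variation. A realizability assumption that removes the dependence on $S$ must therefore either refer to the data or be as long as a model.

## 5 Lower Bounds for Arbitrary Targets

A shorter target is also an $S$-bit target, so we assume $B\ge S$ in this section.

### 5.1 Partial Support

**Theorem 5.1.** *Let $A=3$, $B\ge S$, $H\ge\log_2S$ and $1\le n\le2^{-33}S^2/B$. For every $B$-bit target $\Phi$, there are a class $\mathcal F$ with $|\mathcal F|\le2$, a pair $(\mu,\beta)$ and a finite family of environments with the following properties.*

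*(a) In each environment, $\mathcal F$ realizes $\Phi$, $\mu=d^\beta$, some optimal policy stays on the support, and $\tilde C(\pi)\le2$ for all $\pi$.*

*(b) Every learner has $\mathbb E[\tilde J^*-J(\hat\pi)]\ge2^{-13}$ in one of the environments. This holds even if it is given $(\mu,\beta)$ and $n$ complete trajectories of $\beta$.*

*Proof (sketch).* The agent chooses one of about $B/S$ blocks and lands in one of $u\approx S^2/B$ contexts in that block. It then chooses between two sets of leaves, and at a leaf it wins by playing the leaf's label.

Fix the labels. The target is too short to describe every block. Hence some block has $u/4$ contexts with two possible transition rules each, such that all combinations are consistent with one value of the target.

This ambiguity depends on the labels, but its description is much shorter than the labels are. So many labelings share the same ambiguity. Among them we find two that agree outside a prescribed set $Z$ of leaves and disagree on almost all of $Z$. We prescribe $Z$ so that, in each ambiguous context, the action that avoids $Z$ depends on which rule is in force. The data never test a label in $Z$, so neither candidate can be refuted. The learner must then learn the contexts one at a time. See Appendix D.1 for the full proof. □

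The horizon $\log_2S$ is used only to let the agent choose a block. If $\Phi$ does not depend on $p_0$, as with value functions, the agent can start at the entrance of the relevant block. The theorem then holds for every $\gamma\ge1/2$, with $2^{-14}$ in place of $2^{-13}$.

### 5.2 Full Support

Theorem 5.1 relies on the target not knowing the support. One may hope that it suffices to realize objects of the truncated environment, or to cover every policy. The next theorem rules out both.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds. Let $A=3$, $B\ge S$, $\gamma\ge1/2$ and $1\le n\le c(S^2/B)^{1/5}$. For every $B$-bit target $\Phi$ and every learner, there is an instance $(\mathcal M,\mu,\beta,\mathcal F)$ such that*

*(a) $\mathcal F$ realizes $\Phi$, $|\mathcal F|\le2$, $\operatorname{supp}(\mu\beta)=\mathcal S\times\mathcal A$, and $\tilde C(\pi)\le36$ for all $\pi$;*

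*(b) $\mathbb E[J^*-J(\hat\pi)]\ge1/192$.*

*Proof (sketch).* A risky action wins with probability $2/3$ in one world and $1/3$ in the other. The candidates disagree on the outcomes of a small set $Z$ of leaves. The data over-represent a hidden set $U$ of states whose likelier outcome passes through $Z$, which makes the observed frequencies equal in the two worlds.

A target could reveal $U$, for instance by listing a few successors of each state. We prevent this with a transportation inequality. It lets us choose $Z$ exactly independent of the target and of $U$, while nearly all the relevant successors of $U$ still lie in $Z$. See Appendix D.2 for the full proof. □

All of these instances have full support. The theorem therefore also covers targets that are functions of $(\mathcal M,\operatorname{supp}(\mu\beta))$. In particular, the weight functions of Miyaguchi (2024) cannot be replaced by any $S^{1-\Omega(1)}$ functions of the truncated environment at polynomial precision.

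## 6 Pessimistic Learning with Sparse Models

We first construct a target (Section 6.1), then give a learner and its suboptimality bound (Section 6.2), and finally derive the sample complexity (Section 6.3).

### 6.1 The Target

For an integer $1\le m\le S$, an *$m$-sparse model* assigns to each pair $(s,a)$ a reward in $\{0,1/m,\dots,1\}$ and the uniform distribution on a multiset of $m$ states. There are at most $(m+1)\binom{S+m-1}{m}\le(4eS/m)^m$ choices per pair, so the model takes

$$B_m:=SAm\log_2(4eS/m)$$

bits. For $m=0$ we allow only one fixed model and set $B_0:=0$. Let $\rho:=\sqrt{SA/\max\{m,1\}}$.

**Lemma 6.1.** *Every environment has an $m$-sparse model whose backup operator $\hat{\mathcal B}$ satisfies*

$$\|\mathcal Bv-\hat{\mathcal B}v\|_2\le\rho\qquad\text{for all }v\in[0,1]^{\mathcal S}. \tag{2}$$

The proof is in Appendix E.1. Let $\Phi_m(\mathcal M)$ be any such model. For a given $v$, its backup can be badly wrong at about $\rho^2$ pairs, and the data or the policy may concentrate on those pairs. The learner must correct these errors from data. Because they lie in a Euclidean ball, doing so costs order $\rho^2$ samples under any data distribution.

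### 6.2 The Suboptimality Bound

Let $\hat{\mathcal B}_1,\dots,\hat{\mathcal B}_N$ be the backup operators of the models in $\mathcal F$. For a policy $\pi$, define critics and test functions by

$$\mathcal Q_i^\pi:=\{q\in[0,1]^{\mathcal S\times\mathcal A}:\|q-\hat{\mathcal B}_i\mathcal P^\pi q\|_2\le\rho\},\qquad \xi^\pi_{q,j,e}:=\operatorname{clip}_{[0,1]}(\hat{\mathcal B}_j\mathcal P^\pi q+e-q),$$

where $i,j\in[N]$ and $\|e\|_2\le\rho$. For a transition $z=(s,a,r,s')$, let

$$\delta^\pi_q(z):=(1-\gamma)r+\gamma\mathcal P^\pi q(s')-q(s,a).$$

Split the data into $K$ batches of size $n_0$. Given a confidence level $\delta\in(0,1)$, set

$$\eta:=\frac{20H\rho+\sqrt{2\ln(2KN^2/\delta)}}{\sqrt{n_0}}.$$

The learner starts from the uniform policy $\pi_1$ and repeats two steps for $k=1,\dots,K$.

1. Choose $q_k$ to minimize $\langle p_0,\mathcal P^{\pi_k}q\rangle$ over $q\in\bigcup_i\mathcal Q_i^{\pi_k}$, subject to
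$$\max_{j,e}\ \frac1{n_0}\sum_{z\in\text{batch }k}\xi^{\pi_k}_{q,j,e}(s,a)\,\delta_q^{\pi_k}(z)\le\eta. \tag{3}$$
If no $q$ is feasible, set $q_k=0$. Let $\underline J_k:=\langle p_0,\mathcal P^{\pi_k}q_k\rangle$.

2. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\{\sqrt{8\ln A/K}\,q_k(s,a)\}$.

The output $\hat\pi$ is the iterate $\pi_k$ with the largest $\underline J_k$.

**Theorem 6.1.** *Suppose $\mathcal F$ realizes $\Phi_m$. For every $(\mu,\beta)$, with probability at least $1-\delta$, all policies $\pi$ satisfy*

$$\tilde J(\pi)-J(\hat\pi)\le H\left(\sqrt{2\tilde C(\pi)\,\eta}+\sqrt{\frac{\ln A}{2K}}\right).$$

*Proof (sketch).* By Eq. (2), the true action value is one of the critics, and the positive part of each critic's Bellman residual is one of its test functions. The resolvent of a candidate model parametrizes its critics by a Euclidean ball, which gives uniform convergence at rate $\eta$. The critics are nonnegative, so the comparator's mass outside the support can be discarded. Nonnegativity plays the same role in the Lagrangian of Miyaguchi (2024). See Appendix E.2 for the full proof. □

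### 6.3 Sample Complexity Analysis

**Corollary 6.1.** *Suppose $\mathcal F$ realizes $\Phi_m$ and $\tilde C^*\le C$, where $C\ge1$. For $\epsilon\in(0,1)$, take $K=\lceil2H^2\epsilon^{-2}\ln A\rceil$. Then $\tilde J^*-J(\hat\pi)\le\epsilon$ holds with probability at least $1-\delta$ for a sample size*

$$n=O\left(\frac{C^2H^6\ln A}{\epsilon^6}\left(\frac{H^2SA}{\max\{m,1\}}+\ln\frac{KN}{\delta}\right)\right).$$

*Proof.* Choose $n_0$ so that $\eta\le\epsilon^2/(8CH^2)$. For a policy attaining $\tilde C^*$, each of the two terms in Theorem 6.1 is then at most $\epsilon/2$. The sample size is $n=Kn_0$. □

## 7 Conclusion

We have determined, up to logarithmic factors, how much a realizability assumption about the environment can reduce the dependence of offline RL on the number of states. With arbitrary support, the length of the realized object times the number of samples must be about $S^2$, and this is attainable. The dependence on the data in existing model-free realizability assumptions is therefore necessary.

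The tradeoff is tight in $S$ and $B$ only. We have not optimized the dependence on $\epsilon$, $H$, $C$ or $A$, and we do not claim that the learner is computationally efficient. The upper bound compares the true value $J(\hat\pi)$ with $\tilde J^*$ and does not bound $\tilde J(\hat\pi)$. When every policy is covered, the exponent of $S^2/B$ lies between $1/5$ and $1$, and we leave its value open.

## A Additional Discussion on Table 1

The bounds of Zhan et al. (2022) and Miyaguchi (2024) do not conflict with ours. For example, the family in Theorem 5.1 has only two values of the target but $2^{\Omega(S^2/B)}$ different worst-case optimal policies. A class that contains the right one in every case has log-cardinality $\Omega(S^2/B)$.

At $B=S$, the exponent $1/5$ in Theorem 5.2 is smaller than the exponent $1/3$ of Foster et al. (2022), whose data distribution is also fixed in advance. Their theorem concerns value functions, whereas ours concerns every target. The entry for Liu et al. (2026) is their bound as the action gap tends to zero.

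Two kinds of assumptions lie outside Definition 4.1, besides those that refer to the data. The first kind excludes some instances altogether, as linear dynamics and the pushforward condition of Xie and Jiang (2021) do. The second kind requires one class to contain a response to each member of another, as Bellman completeness and value realizability over a policy class do. Our results do not limit these.

## B Auxiliary Results

Entropies and divergences are measured in nats.

**Lemma B.1 (Natarajan, 1989; Haussler and Long, 1995).** *Let $F\subset\Sigma^u$ with $|\Sigma|=Q$. Call $I\subset[u]$ shattered if there are symbols $c_x^0\ne c_x^1$, $x\in I$, such that for each $\sigma\in\{0,1\}^I$ some $f\in F$ has $f_x=c_x^{\sigma_x}$ for all $x\in I$. If no shattered set has more than $d$ elements, then $|F|\le\sum_{i\le d}\binom ui\binom Q2^i\le2^uQ^{2d}$.*

**Lemma B.2 (Marton, 1986).** *Any distribution $P$ on a finite product $\Sigma^k$ can be coupled with the uniform distribution so that the expected Hamming distance is at most $\sqrt{(k/2)\,\mathrm{KL}(P\|\mathrm{Unif})}$.*

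The next lemma is a form of the inequality of Han (1978).

**Lemma B.3.** *Let $X$ be uniform on $\Sigma^M$, and let $Y$ be a jointly distributed variable with at most $2^b$ values. Let $\tau$ be a uniformly random sequence of $k$ distinct indices, independent of $(X,Y)$. Then*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_\tau\mid Y,\tau)\,\big\|\,\mathrm{Unif}\big)\le kb/M.$$

*Proof.* Extend $\tau$ to a uniform permutation, and let $a_i:=I(X_{\tau_i};Y,X_{\tau_1},\dots,X_{\tau_{i-1}}\mid\tau)$. Dropping $X_{\tau_1}$ and using exchangeability gives $a_{i+1}\ge a_i$. By the chain rule and the independence of the coordinates, the left side equals $a_1+\dots+a_k$, while $a_1+\dots+a_M=I(X;Y)\le b$. □

**Lemma B.4 (Shalev-Shwartz and Ben-David, 2014, Chapter 26).** *Let $\mathfrak R(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_{i\le n}\varsigma_ig(z_i)$, where the $z_i$ are i.i.d. and the $\varsigma_i$ are independent uniform signs.*

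*(a) If $|g|\le1$ for all $g\in\mathcal G$, then with probability at least $1-\delta$ every empirical mean is within $2\mathfrak R(\mathcal G)+\sqrt{2\ln(2/\delta)/n}$ of its expectation.*

*(b) Composition with a 1-Lipschitz function does not increase $\mathfrak R$.*

*(c) If $\|\varphi(z)\|_2\le L$ for all $z$, the class $\{g_0+\langle\varphi,e\rangle:\|e\|_2\le\rho\}$ has $\mathfrak R\le L\rho/\sqrt n$.*

**Lemma B.5 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *For any $K$ gain vectors in $[0,1]^A$, exponential weights with a uniform start and rate $\sqrt{8\ln A/K}$ has regret at most $\sqrt{(K/2)\ln A}$.*

## C Proofs of Section 4

*Proof of Theorem 4.1.* The lower bound is Theorem 5.1. For the upper bound, put $x:=S^2/B\ge1$, $y:=64x\log_2(2x)$ and $m:=\lfloor S/y\rfloor$.

If $m=0$, then $B_m=0$ and $\rho^2=3S\le3y$. Otherwise $S/m\le2y$, so $\rho^2\le6y$. In this case $8ey\le(2x)^{12}$ gives

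$$B_m\le\frac{3S^2}{y}\log_2(8ey)\le\frac{36S^2\log_2(2x)}{y}\le B.$$

Apply Corollary 6.1 with accuracy $\epsilon/2$ and $\delta=\epsilon/2$. The suboptimality never exceeds one, so its expectation is at most $\epsilon$. □

*Proof of Corollary 4.1.* The function $n^*$ is nonincreasing in $B$. Theorem 5.2 gives $n^*(B)\ge c(S^2/\max\{B,S\})^{1/5}$. The upper bound of Theorem 4.1 gives $n^*(B)=O(x\ln(2x))$ with $x=\max\{1,S^2/B\}$ whenever $B\ge S$. Both equivalences follow. □

## D Proofs of Section 5

Both constructions use $\mathcal A=\{0,1,*\}$ and two absorbing states, *win* and *lose*. The reward is one at win and zero elsewhere.

### D.1 Proof of Theorem 5.1

**Parameters.** Let $D=2^h$ be the least power of two with $D\ge2^{28}B/S$, and put

$$u:=\lfloor S/(4D)\rfloor,\qquad Q:=2^{D/2^{23}}.$$

Since $D\ge2^{28}$, $Q$ is an integer and $Q\ge D$. Since $D\le2^{29}B/S$, we have $S/D\ge16n$. It follows that $u\ge S/(8D)$ and

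$$u\ge4n,\qquad h+3\le\log_2S,\qquad \tfrac14uD\log_2Q=2^{-25}uD^2\ge B. \tag{4}$$

**Lemma D.1.** *There are $DQ$ words in $\{0,1\}^D$, each with exactly $D/2$ ones, such that any four or fewer of them take any prescribed values simultaneously on at least $D/32$ coordinates.*

*Proof.* Draw each word independently as a uniform string of length $D/2$ followed by its complement. For four words and four prescribed values, the number of matching coordinates is $\mathrm{Bin}(D/2,1/8)$. By Hoeffding's inequality, it is below $D/32$ with probability at most $e^{-D/256}$. The number of such events is $16\binom{DQ}4\le Q^8<e^{D/256}$, so some draw avoids them all. The claim for fewer words follows from the claim for four. □

Split these words into disjoint sets $\Sigma_1,\dots,\Sigma_D$ of size $Q$.

**Environments.** An environment $\mathcal M(G,\ell)$ is given by a table with entries $G(g,x)\in\Sigma_g$, for $g\in[D]$ and $x\in[u]$, and by a labeling $\ell\in\{0,1\}^{[u]\times[D]}$. Its dynamics are as follows.

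- The agent starts at the root of a binary tree of depth $h$. Actions $0$ and $1$ select a child, and $*$ acts as $0$. The $D$ nodes at depth $h$ are the *entrances* of the blocks.
- From entrance $g$, every action leads to a *context* $(g,x)$ with $x$ uniform in $[u]$.
- From context $(g,x)$, action $a\in\{0,1\}$ leads to a *leaf* $(x,j)$, with $j$ uniform among the $D/2$ coordinates where the word $G(g,x)$ equals $a$. Action $*$ leads to leaf $(x,j)$ with $j$ uniform in $[D]$. All blocks share the same leaves.
- At a leaf $y$, action $\ell(y)$ leads to win and the other two actions lead to lose.

This uses $2uD+2D+1\le S$ states. The remaining states are isolated and absorbing. A policy that wins with probability $p$ has value $\gamma^{h+3}p$. By Eq. (4) and $H\ge\log_2S$, we have $\gamma^{h+3}\ge(1-1/H)^H\ge1/4$.

**Step 1: every labeling has an ambiguous block.** Fix $\ell$. There are $Q^{uD}$ tables, and $2^B\le Q^{uD/4}$ by Eq. (4). So there is a value $\phi(\ell)$ for which

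$$F_\ell:=\{G:\Phi(\mathcal M(G,\ell))=\phi(\ell)\}$$

has at least $Q^{3uD/4}$ elements. The set $F_\ell$ is contained in the product of its projections onto the $D$ blocks. Its projection onto some block $g$ therefore has at least $Q^{3u/4}$ elements. As $2^u\le Q^{u/4}$, Lemma B.1 shows that this projection shatters a set $I$ with $|I|\ge u/4$.

Choose one such block, shattered set and list of witnessing words. Call $(g,I,(c_x^0,c_x^1)_{x\in I})$ the *certificate* of $\ell$.

**Step 2: two labelings with the same certificate.** For each $x$, a certificate records either that $x\notin I$ or an ordered pair of distinct words of $\Sigma_g$. So there are at most $DQ^{2u}\le Q^{3u}$ certificates. Fix a certificate $(g_\circ,I,(c_x^0,c_x^1)_{x\in I})$ that belongs to at least a $Q^{-3u}$ fraction of the labelings. Define

$$Z_x:=\{j:c_x^0(j)=1,\ c_x^1(j)=0\},\qquad Z:=\{(x,j):x\in I,\ j\in Z_x\}.$$

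By averaging, we can fix the labels outside $Z$ so that the labelings with this certificate form a set $\mathcal L\subset\{0,1\}^Z$ of density at least $Q^{-3u}$.

Apply Lemma B.2 to the uniform distribution on $\mathcal L$. A uniform point of $\{0,1\}^Z$ has expected distance at most $\sqrt{3u|Z|\ln Q/2}$ from $\mathcal L$, and so does its complement. Choose a point for which the sum of these two distances is at most its mean. Let $\ell_0,\ell_1\in\mathcal L$ be nearest to this point and to its complement, respectively. Every coordinate of $Z$ where $\ell_0=\ell_1$ contributes to one of the two distances. Since $|Z|\le uD$,

$$|\{y\in Z:\ell_0(y)=\ell_1(y)\}|\le\sqrt{6u^2D\ln Q}\le2^{-10}uD. \tag{5}$$

Outside $Z$, the two labelings agree.

**Step 3: the instances.** For $\omega\in\{0,1\}$ and $\sigma\in\{0,1\}^I$, the certificate provides a table $G_{\omega,\sigma}\in F_{\ell_\omega}$ with $G_{\omega,\sigma}(g_\circ,x)=c_x^{\sigma_x}$ for all $x\in I$. Let

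$$\mathcal M_{\omega,\sigma}:=\mathcal M(G_{\omega,\sigma},\ell_\omega),\qquad \mathcal F:=\{\phi(\ell_0),\phi(\ell_1)\}.$$

Then $\mathcal F$ realizes $\Phi$ in every $\mathcal M_{\omega,\sigma}$.

The behavior policy $\beta$ walks to entrance $g_\circ$. It plays uniformly on $\{0,1\}$ at the contexts $(g_\circ,x)$ with $x\in I$. At leaves outside $Z$ it plays the common label. Everywhere else it plays $*$. Under $\beta$, each leaf is reached with probability $1/(uD)$ in every instance. Hence $\mu:=d^\beta$ does not depend on $(\omega,\sigma)$.

Consider the policy that follows $\beta$ but plays $\sigma_x$ at $(g_\circ,x)$ for $x\in I$. On $Z_x$ we have $c_x^{\sigma_x}=1-\sigma_x$, so this policy never enters $Z$. It stays on the support and always wins. Thus $\tilde J^*=J^*=\gamma^{h+3}$.

Along any trajectory, $\beta$ randomizes at most once, with a fair coin. Every finite path on the support is therefore at most twice as likely under any policy as under $\beta$. This gives $\tilde C(\pi)\le2$ and proves (a).

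**Step 4: what the data reveal.** It suffices to consider trajectories, since sampling one transition from each at a geometric time produces $\mathcal D$. Draw $(\omega,\sigma)$ uniformly. A trajectory visits a uniform context of block $g_\circ$. Given that this context is $(g_\circ,x)$, the law of the trajectory depends only on $\sigma_x$ if $x\in I$, and on neither $\omega$ nor $\sigma$ otherwise.

Two facts follow. First, $\omega$ is independent of $(\sigma,\hat\pi)$. Second, if no trajectory visits $(g_\circ,x)$, then $\sigma_x$ is uniform given the data.

Let $\lambda(g)$ be the probability that $\hat\pi$ reaches entrance $g$, which is the same in all instances. Each context is visited by the data with probability at most $n/u\le1/2$. Therefore

$$\mathbb E\big[\lambda(g_\circ)\,\hat\pi(\sigma_x\mid(g_\circ,x))\big]\le3/4\qquad(x\in I). \tag{6}$$

**Step 5: the loss.** The learner may leave the support, so we must account for every block. Let $Y_\sigma(g,x,a)$ be the set of $j$ such that leaf $(x,j)$ is a possible successor of context $(g,x)$ under action $a$ in both $\mathcal M_{0,\sigma}$ and $\mathcal M_{1,\sigma}$. We claim that for $x\in I$,

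$$|Y_\sigma(g,x,a)\cap Z_x|\ge D/32\qquad\text{unless }(g,a)=(g_\circ,\sigma_x). \tag{7}$$

If $a=*$ or $(g,a)=(g_\circ,1-\sigma_x)$, the intersection is all of $Z_x$. If $g\ne g_\circ$ and $a\in\{0,1\}$, it is obtained by prescribing the values of $c_x^0$ and $c_x^1$, and the value $a$ for one or two words of $\Sigma_g$. Lemma D.1 proves the claim in both cases.

Each leaf counted in $Y_\sigma(g,x,a)$ has transition probability at least $1/D$ in both environments. At a leaf where $\ell_0\ne\ell_1$, the probabilities that $\hat\pi$ loses in the two environments sum to at least one. Fix $(\sigma,\hat\pi)$ and average over $\omega$. By Eqs. (5) and (7), the probability of losing is at least

$$\frac1{2uD}\left[\frac D{32}\sum_{x\in I}\Big(1-\lambda(g_\circ)\,\hat\pi(\sigma_x\mid(g_\circ,x))\Big)-2^{-10}uD\right].$$

By Eq. (6) and $|I|\ge u/4$, the expectation of this quantity is at least $\frac12(2^{-9}-2^{-10})=2^{-11}$. The average suboptimality is thus at least $\gamma^{h+3}2^{-11}\ge2^{-13}$, which proves (b). □

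### D.2 Proof of Theorem 5.2

The following lemma produces a near-copy of some rows of a table that says nothing about which rows were copied, even to someone who knows the target.

**Lemma D.2.** *Let $G$ be uniform on $\Sigma^{M\times D}$, and let $\phi$ be a function of $G$ with at most $2^B$ values. Let $U=(U_1,\dots,U_u)$ be an independent, uniformly random sequence of distinct rows. There is a random table $W$, uniform on $\Sigma^{u\times D}$ and independent of $(\phi,U)$, such that*

$$\frac1{uD}\sum_{t,j}\Pr[W(t,j)\ne G(U_t,j)]\le\sqrt{\frac B{MD}}.$$

*Proof.* Given $(\phi,U)$, use Lemma B.2 to couple the conditional law of the subtable $G_U$ with the uniform distribution. Draw $W$ from this coupling given $G_U$. Its conditional law given $(\phi,U)$ is uniform, which gives the independence. By Lemma B.3 applied to the rows, the expected divergence is at most $uB/M$. Jensen's inequality gives the stated bound. □

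**Parameters.** Put

$$u:=100n^2,\qquad k:=10^4n^3,\qquad D:=\lfloor S/(8k)\rfloor,\qquad M:=S-3-2kD.$$

We have $1\le n\le cS^{1/5}$. For small $c$, this gives $D\ge S/(16k)$ and $M\ge S/2\ge u$.

**Environments.** Let $\Sigma=[k]^2$. An environment $\mathcal M_\omega(G,\ell)$ is given by a *world* $\omega\in\{0,1\}$, a table $G=(G_0,G_1)\in\Sigma^{M\times D}$ and a labeling $\ell\in\{0,1\}^{[D]\times[k]}$. Besides win and lose, it has an initial *root*, $M$ *rows* and $2kD$ *leaves*.

- At the root, action $0$ leads to a uniform row. The other actions lead to win with probability $\gamma^2/2$ and to lose otherwise.
- At row $x$, under any action, draw $j$ uniformly from $[D]$ and an *outcome* $o\in\{0,1\}$ with $\Pr[o=\omega]=2/3$. The next state is the leaf $(j,y,o\oplus\ell(j,y))$, where $y=G_o(x,j)$.
- Under any action, leaf $(j,y,b)$ leads to win if $b\oplus\ell(j,y)=1$ and to lose otherwise.

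After a row, the agent wins exactly when $o=1$. So action $0$ at the root has value $2\gamma^3/3$ in world $1$ and $\gamma^3/3$ in world $0$. The other actions have value $\gamma^3/2$. A wrong choice at the root costs $\gamma^3/6\ge1/48$.

**Data.** The policy $\beta$ is uniform. Given a sequence $U$ of $u$ distinct rows, $\mu$ is the equal mixture of four uniform distributions: on $\{\text{root},\text{win},\text{lose}\}$, on the leaves, on all rows, and on $U$. Thus $\mu\beta$ has full support.

Call $G$ *balanced* if, for each $(o,j,y)$, at most $2M/k$ rows $x$ have $G_o(x,j)=y$. In that case each leaf is reached with probability at most $4/(3kD)$, while its mass under $\mu$ is $1/(8kD)$. Hence $d^\pi\le12\mu$ at the leaves, and the same bound is immediate at the other states. This gives $\tilde C(\pi)\le36$ for all $\pi$.

By the Chernoff bound, a uniform table is unbalanced with probability at most

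$$2kD\,e^{-M/(3k)}\le S\exp\big(-S^{2/5}/(6\cdot10^4c^3)\big),$$

which is at most $1/8$ for small $c$.

**A random instance in world $\omega$.** Draw $\ell_\omega$, $G$ and $U$ independently and uniformly. The environment is $\mathcal M_\omega(G,\ell_\omega)$, and $\phi_\omega$ denotes its target. Conditionally on $\ell_\omega$, take $W=(W_0,W_1)$ from Lemma D.2. Then $(\ell_\omega,\phi_\omega)$, $U$, $W_0$ and $W_1$ are mutually independent. Set

$$z:=W_\omega,\qquad Z:=\{(j,z(t,j)):t\in[u],\ j\in[D]\},\qquad \ell_{1-\omega}:=\ell_\omega\oplus\mathbf 1_Z.$$

Draw a fresh uniform table $G'$. Let $\phi_{1-\omega}:=\Phi(\mathcal M_{1-\omega}(G',\ell_{1-\omega}))$ and $\mathcal F:=\{\phi_0,\phi_1\}$.

The tuple $\Theta:=(z,\ell_0,\ell_1,\phi_0,\phi_1)$ has the same law in both worlds. Indeed, in both worlds $z$ and $\ell_0$ are independent and uniform, and $\ell_1=\ell_0\oplus\mathbf 1_Z$. Given these, $\phi_0$ and $\phi_1$ are independent, and each $\phi_i$ is distributed as the target of $\mathcal M_i(\cdot,\ell_i)$ for a uniform table.

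**Transitions from rows.** Define the *view* to be $\Theta$ together with $n$ transitions whose sources are drawn from $\mu$ conditioned on the rows. To generate transition $i$, independently draw a fair coin, an outcome $o_i$ and a uniform triple $(t_i,x_i,j_i)\in[u]\times[M]\times[D]$. On heads, the transition is *planted* and its row is $U_{t_i}$. On tails, it is *ordinary* and its row is $x_i$. Its leaf is computed from $o_i$, $\ell_\omega$ and the entry of $G$ in that row and column $j_i$.

We change this experiment three times, bounding each change in the law of the view in total variation.

*First*, in each planted transition, use $W(t_i,j_i)$ in place of $G(U_{t_i},j_i)$. By Lemma D.2, this costs at most

$$\varepsilon_1:=n\sqrt{B/(MD)}.$$

*Second*, replace the $n$ entries $G(x_i,j_i)$ by fresh uniform symbols. After the first change, the view is a function of these entries, their positions, $(\ell_\omega,U,\phi_\omega,W)$ and independent randomness. The positions are distinct except with probability at most $n^2/M$. Given $(\ell_\omega,U)$, the table $G$ is uniform, and $Y:=(\phi_\omega,W)$ has at most $2^Bk^{2uD}$ values. Apply Lemma B.3 to the $MD$ entries, and then Pinsker's inequality. The cost is at most

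$$\varepsilon_2:=\frac{n^2}M+\sqrt{\frac{nB}{MD}+\frac{2nu\log_2k}M}.$$

*Third*, in each planted transition, replace the row $U_{t_i}$ and the symbol $W_{1-\omega}(t_i,j_i)$ by fresh uniform ones. The table $G$ now enters the view only through $\phi_\omega$, and $U$, $W_{1-\omega}$ and $\Theta$ are mutually independent. The $t_i$ are distinct except with probability at most $n^2/u$. When they are distinct, the symbols are already independent and uniform, and the rows are a uniform sample without replacement. The cost is at most

$$\varepsilon_3:=n^2/u+n^2/M.$$

In the final experiment, the transitions are i.i.d. given $\Theta$, and each has a uniform row that is independent of its leaf. There are two cases for the leaf.

- With probability $1/3$, the transition is planted and $o=\omega$. Then $y=z(t,j)$ for uniform $(t,j)$. Since $(j,y)\in Z$, the last coordinate of the leaf is $\omega\oplus\ell_\omega(j,y)=\ell_0(j,y)$.
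- Otherwise $(j,y)$ is uniform and independent of $o$. Within this case, the events $o=\omega$ and $o\ne\omega$ each have total probability $1/3$. So the leaf is uniform.

Neither description depends on $\omega$. The original views in the two worlds are therefore within $2(\varepsilon_1+\varepsilon_2+\varepsilon_3)$ in total variation.

**The remaining transitions.** The learner's input $(\mathcal F,\mathcal D)$ can be simulated from the view. Transitions from the root, win and lose have the same law in both worlds. Transitions from leaves can be generated using $\ell_0$. This is exact in world $0$. In world $1$ it errs only if a sampled source leaf has $(j,y)\in Z$, which has probability at most $nu/k$. The total variation distance between the inputs in the two worlds is thus at most

$$2(\varepsilon_1+\varepsilon_2+\varepsilon_3)+nu/k.$$

Here $n^2/u=nu/k=1/100$. Using $MD\ge S^2/(32k)$ and $n\le c(S^2/B)^{1/5}\le cS^{1/5}$, we also have

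$$\frac{n^2B}{MD}\le32\cdot10^4c^5,\qquad \frac{2nu\log_2k}{M}\le400c^3\,\frac{\log_2S}{S^{2/5}}\le800c^3,\qquad \frac{n^2}M\le2c^2.$$

For a small absolute constant $c$, the distance is at most $1/4$.

Averaged over the two worlds, $\hat\pi$ therefore makes the wrong choice at the root with probability at least $3/8$. With probability at least $1/4$, the choice is wrong and $G$ is balanced. Hence some instance with a balanced table has expected suboptimality at least $\frac14\cdot\frac1{48}=\frac1{192}$. That instance satisfies (a). □

## E Proofs of Section 6

### E.1 Proof of Lemma 6.1

For $m=0$, both backups take values in $[0,1]$, so Eq. (2) is immediate. Let $m\ge1$. For each pair, draw $m$ independent successors from $T(\cdot|s,a)$, and let $\hat{\mathcal T}$ be the resulting transition operator.

Fix $v\in\{0,1\}^{\mathcal S}$. The coordinates of $(\hat{\mathcal T}-\mathcal T)v$ are independent. By Hoeffding's lemma, each coordinate $X$ satisfies $\mathbb Ee^{tX}\le e^{t^2/(8m)}$ for all $t$. With an independent standard Gaussian $g$,

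$$\mathbb Ee^{mX^2}=\mathbb Ee^{\sqrt{2m}\,gX}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Since $A\ge2$, it follows that

$$\mathbb E\sum_{v\in\{0,1\}^{\mathcal S}}\exp\big(m\|(\hat{\mathcal T}-\mathcal T)v\|_2^2\big)\le2^{S+SA/2}\le e^{SA}.$$

So some draw has $\|(\hat{\mathcal T}-\mathcal T)v\|_2\le\rho$ at every vertex of the cube, and hence on the whole cube by convexity. Rounding the rewards gives $\|\hat r-r\|_2\le\sqrt{SA}/m\le\rho$. The error of the backup is a convex combination of these two errors. □

### E.2 Proof of Theorem 6.1

**Uniform convergence.** Fix a round $k$ and condition on the earlier batches, so that $\pi:=\pi_k$ is fixed. Fix $i,j\in[N]$, and let $(\hat r_i,\hat{\mathcal T}_i)$ be the $i$th model. The matrix $\Lambda_i:=(I-\gamma\hat{\mathcal T}_i\mathcal P^\pi)^{-1}$ is nonnegative, and its rows sum to $H$. Every $q\in\mathcal Q_i^\pi$ has the form

$$q=\Lambda_i\big((1-\gamma)\hat r_i+e'\big),\qquad \|e'\|_2\le\rho.$$

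Both $\delta_q^\pi(z)$ and $(\hat{\mathcal B}_j\mathcal P^\pi q-q)(s,a)$ are affine in $q$, with coefficient vectors of $\ell_1$-norm at most $2$. They are therefore affine in $e'$, with coefficient vectors of $\ell_1$-norm, and so of Euclidean norm, at most $2H$.

By Lemma B.4(b) and (c), the functions $\delta^\pi_q$ have Rademacher complexity at most $2H\rho/\sqrt{n_0}$. The test functions $\xi^\pi_{q,j,e}$ have complexity at most $(2H+1)\rho/\sqrt{n_0}\le3H\rho/\sqrt{n_0}$. Their products can be written using $xy=\frac14(x+y)^2-\frac14(x-y)^2$, and $t\mapsto t^2/4$ is 1-Lipschitz on $[-2,2]$. The products thus have complexity at most $10H\rho/\sqrt{n_0}$, and they are bounded by one in absolute value.

Apply Lemma B.4(a) with a union bound over $(k,i,j)$. With probability at least $1-\delta$, every empirical mean in Eq. (3) is within $\eta$ of its expectation. We work on this event.

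**Properties of the critic.** Let $i_*$ be the index of $\Phi_m(\mathcal M)$. By Eq. (2), $q^{\pi_k}\in\mathcal Q_{i_*}^{\pi_k}$. Its Bellman residual is zero, so it satisfies Eq. (3). The minimization is therefore feasible, and

$$\underline J_k\le J(\pi_k). \tag{8}$$

Let $\Delta_k:=\mathcal B\mathcal P^{\pi_k}q_k-q_k$, which takes values in $[-1,1]$. Take $j=i_*$ and $e=(\mathcal B-\hat{\mathcal B}_{i_*})\mathcal P^{\pi_k}q_k$, which Eq. (2) permits. The corresponding test function is the positive part $(\Delta_k)_+$. Eq. (3) then gives

$$\mathbb E_{\mu,\beta}[(\Delta_k)_+^2]\le2\eta. \tag{9}$$

**Comparison with an arbitrary policy.** Now let $\pi$ be any policy. Put $d(s,a):=\tilde d^\pi(s)\pi(a|s)$ on $\operatorname{supp}(\mu\beta)$, and $d:=0$ elsewhere. By the definition of the truncated environment, $\tilde J(\pi)=\langle d,r\rangle$ and

$$\tilde d^\pi(s')=(1-\gamma)p_0(s')+\gamma\sum_{s,a}d(s,a)T(s'|s,a)\qquad(s'\in\mathcal S).$$

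Taking the inner product of this identity with $\mathcal P^{\pi_k}q_k$ and rearranging yields

$$(1-\gamma)\big(\tilde J(\pi)-\underline J_k\big)=\langle d,\Delta_k\rangle+\langle d,q_k\rangle-\langle\tilde d^\pi,\mathcal P^{\pi_k}q_k\rangle.$$

The measure $d$ has mass at most one and satisfies $d\le\tilde C(\pi)\mu\beta$. The Cauchy–Schwarz inequality and Eq. (9) give $\langle d,\Delta_k\rangle\le\sqrt{2\tilde C(\pi)\eta}$. Since $q_k\ge0$, we also have $\langle d,q_k\rangle\le\langle\tilde d^\pi,\mathcal P^\pi q_k\rangle$. Hence

$$(1-\gamma)\big(\tilde J(\pi)-\underline J_k\big)\le\sqrt{2\tilde C(\pi)\eta}+\langle\tilde d^\pi,\mathcal P^\pi q_k-\mathcal P^{\pi_k}q_k\rangle.$$

Average over $k$ and apply Lemma B.5 at each state. The average of the last term is at most $\sqrt{\ln A/(2K)}$. Finally, Eq. (8) and the choice of $\hat\pi$ give

$$J(\hat\pi)\ge\max_k\underline J_k\ge\frac1K\sum_k\underline J_k,$$

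which completes the proof. □
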